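# One Training Curve Determines the Test Curve, Unless the Learning Rate Is Constant or Decays Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the test loss of stochastic gradient descent (SGD) can be computed from its training loss curve. For high-dimensional least squares with unknown covariance and possibly nonlinear labels, the answer depends only on the learning rate schedule. In a class of schedules that includes warm-up, step decay, linear decay and cosine annealing, one training curve determines the whole test curve if and only if the schedule is neither constant nor exponentially decaying. For every schedule that is not a single exponential, the logged losses and one gradient statistic at initialization give the test curve within $n^{-1/2+o(1)}$. This exponent is optimal even with access to the data set. For each exceptional schedule, we construct two Gaussian problems whose training loss, gradient norm and gradient covariance trace have the same limits, while their test losses do not.

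## 1 Introduction

Fu, Zhang, Yin, Lu and Zheng [1] proposed that learning trajectories indicate generalization. Their trajectory complexity is

$$\mathcal C=-\frac{2}{\sqrt n}\int dF_S\,\sqrt{1+\frac{\operatorname{Tr}\Sigma}{\|\nabla F_S\|^2}},$$

where $F_S$ is the training loss and $\Sigma$ is the covariance of the per-sample gradients. It is computed from three scalar curves. They prove an upper bound in which $\mathcal C$ is multiplied by a factor involving the population gradient. They also observe that $F_S+\mathcal C$, without that factor, resembles the test curve.

This observation suggests an inverse problem: **do the scalar curves of one training run determine its test curve?** An upper bound cannot settle this, and existing consistent estimators of the test curve need the data set.

We solve the problem for least squares. The training curve is the sum of a gradient flow term and a term caused by sampling noise. The test curve can be computed once these terms are separated, and the schedule decides whether they can be.

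### 1.1 Our Contribution

- We characterize the schedules for which the training curve determines the test curve (Theorem 3.5).
- We give an estimator with the optimal error exponent. It uses no inputs, labels, weights or sample indices (Theorem 3.6).
- We show that, for the exceptional schedules, all three curves of [1] together are insufficient. At a constant learning rate they cannot distinguish a test loss that tends to zero from one that stays bounded below (Theorem 3.7).

## 2 Related Work

**Dynamics of SGD.** Paquette et al. [2, 3] showed that the losses of high-dimensional least squares SGD follow Volterra equations. Equation (2) below and the noise integral in (3) come from their work. Fan and Wang [4] treat multi-index models. These results compute curves from a given problem, whereas we start from a curve. Functional scaling laws [5] fit parametric forms to loss curves of one-pass training, where no sample is reused.

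**Estimating the test loss.** Generalized cross-validation [6] corrects the training residuals of ridge regression. For gradient descent, Patil, Wu and Tibshirani [7] show that it fails and that leave-one-out cross-validation succeeds. Bellec and Tan [8] correct each residual by a weighted sum of earlier residuals. Their method extends to SGD [9] and to primal-dual algorithms [10], and the function $\chi_t$ in (3) is a continuous-time form of this idea. All these estimators use the design matrix. Lovig [11] instead changes the algorithm so that its training error tracks its test error. We know of no earlier identifiability theorem for the training curve of ordinary SGD.

## 3 Recovering the Test Curve

Let $S=\{z_1,\dots,z_n\}\sim\mu^n$, where $z=(x,y)\in\mathbb R^d\times\mathbb R$, and let $f(w,z)=\frac12(x^\top w-y)^2$. As in [1], $F_S$ and $F_\mu$ are the training and test losses, and $\Sigma(w)$ is the covariance of $\nabla f(w,z_i)$ over $S$. SGD runs for a fixed number $U$ of epochs:

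$$J_0=0,\qquad J_{k+1}=J_k-\frac{\eta(k/n)}{n}\nabla f(J_k,z_{i_k}),\qquad k\le Un. \tag{1}$$

The indices $i_k$ are independent and uniform. We call $\tau(u)=\int_0^u\eta$ the *flow time* at epoch $u$, and write $g*h(t)=\int_0^tg(t-s)h(s)\,ds$.

### 3.1 The two losses along the trajectory

**Assumption 3.1.** Let $\Lambda=\mathbb Exx^\top$. For a fixed constant $B$, we have $d\le Bn$ and $\mathbb Ey^2\ge1/B$. For all vectors $v$ and matrices $M$,

$$\|\langle z,v\rangle\|_{\psi_2}\le B\|v\|,\qquad \|x^\top Mx-\operatorname{Tr}\Lambda M\|_{\psi_1}\le B\sqrt n\,\|M\|.$$

Here $\psi_2$ and $\psi_1$ are the sub-Gaussian and sub-exponential norms, and $\|M\|$ is the operator norm.

*Remark.* By the Hanson–Wright inequality [12], this allows $x=\Lambda^{1/2}\xi$ with bounded $\|\Lambda\|$ and independent standardized sub-Gaussian coordinates $\xi_j$. No linear model for $y$ is assumed. We take $B$ large enough to admit all centered Gaussian distributions with $d\le3n$, $\|\Lambda\|\le4$ and $\mathbb Ey^2=1$.

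**Definition 3.2.** A *schedule* is a function $\eta:[0,U]\to[0,\infty)$ with finitely many pieces. On each piece, an interval of positive length, it agrees with a nonzero entire function of exponential type.

The pieces may be constants, polynomials, cosines, exponentials, or sums and products of these.

Let $X$ have rows $x_i^\top$, let $\mathbf y$ be the label vector, and let $(\lambda_j,q_j)$ be orthonormal eigenpairs of $K=XX^\top/n$. Define $\theta_S=(\rho_S,\nu_S)$ by

$$\rho_S=\frac1{2n}\sum_j\langle q_j,\mathbf y\rangle^2\delta_{\lambda_j},\qquad \nu_S=\frac1n\sum_j\delta_{\lambda_j}.$$

For a large constant $D=D(B)$, let $\mathcal M$ be the set of pairs $\theta=(\rho,\nu)$ of positive measures on $[0,D]$ such that $\rho$ has mass in $[1/D,D]$ and $\nu$ has mass one. This set is convex and weakly compact. For $\theta\in\mathcal M$, put $m_j=\int\lambda^jd\nu$ and

$$A(t)=\int e^{-2t\lambda}d\rho,\qquad a(t)=\int\lambda e^{-t\lambda}d\nu,\qquad\kappa(t)=-a'(2t).$$

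Let $R$ solve $R=a+a*R$, and set $\chi_t(\lambda)=e^{-t\lambda}+\int_0^tR(t-s)e^{-s\lambda}ds$. Define $L=L_\theta$ and $P=P_\theta$ by

$$L(u)=A(\tau(u))+\int_0^u\kappa(\tau(u)-\tau(v))\,\eta(v)^2L(v)\,dv, \tag{2}$$

$$P(u)=\int\chi_{\tau(u)}^2\,d\rho-\int_0^uR'(2\tau(u)-2\tau(v))\,\eta(v)^2L(v)\,dv. \tag{3}$$

**Proposition 3.3.** *Under Assumption 3.1, fix a schedule and $\delta>0$. With probability tending to one, $\theta_S\in\mathcal M$, and the following hold up to errors $n^{-1/2+\delta}$, for $\theta=\theta_S$ and all $u=k/n\le U$:*

$$F_S(J_k)=L(u),\qquad F_\mu(J_k)=P(u),$$

$$\tfrac1n\operatorname{Tr}\Sigma(J_k)=2m_1L(u),\qquad \eta(u)\|\nabla F_S(J_k)\|^2=\eta(u)^2m_2L(u)-L'(u).$$

Derivatives are taken within the piece containing $u$. The proposition combines the Volterra description of [3] with a leave-one-out argument. We prove it in Appendix A because we need this rate without a model for the labels.

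### 3.2 Main theorems

Put $\|h\|_*=\sup_{u\le U}|\int_0^uh|$. A *reading* of the run is an integrable function $\hat L$, and its error is $\|\hat L-F_S(J_{\lfloor n\cdot\rfloor})\|_*$. One example is the *loss log*, which equals $f(J_k,z_{i_k})$ on $[k/n,(k+1)/n)$.

**Definition 3.4.** A schedule is *revealing* if there are maps $\mathcal P_n$ such that

$$\max_{k\le Un}\big|\mathcal P_n(\hat L)(k/n)-F_\mu(J_k)\big|\to0$$

in probability, for every sequence of distributions satisfying Assumption 3.1 and all readings whose errors tend to zero in probability.

**Theorem 3.5.** *A schedule is revealing if and only if it is not of the form $\eta_0e^{-\alpha u}$ on $[0,U]$ with $\alpha\ge0$.*

Let $V_\theta$ be the integral operator in (2). Our estimator is $P_{\hat\theta}$, where

$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\mathcal M}\ \|\hat L-A_\theta\circ\tau-V_\theta\hat L\|_*+|m_1(\theta)-\hat m|,\qquad \hat m=\frac{\operatorname{Tr}\Sigma(J_0)}{2nF_S(J_0)}. \tag{4}$$

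This is a convex program. For Theorem 3.5, the term containing $\hat m$ is omitted.

**Theorem 3.6.** *Suppose Assumption 3.1 holds and the schedule is not $\eta_0e^{-\alpha u}$ for any real $\alpha$. Let $\hat L$ be the training curve or the loss log. For every $\delta>0$, with probability tending to one,*

$$\max_{k\le Un}|P_{\hat\theta}(k/n)-F_\mu(J_k)|\le n^{-1/2+\delta}.$$

*Remark.* The exponent is optimal even when $S$ is known. Indeed, $F_\mu(J_0)=\frac12\mathbb Ey^2$, and a Gaussian variance cannot be estimated faster than $n^{-1/2}$.

**Theorem 3.7.** *Let $\eta(u)=\eta_0e^{-\alpha u}$ with $\eta_0>0$ and $\alpha\ge0$.*

*(a) There are two sequences of Gaussian linear models satisfying Assumption 3.1 for which the curves $F_S$, $\|\nabla F_S\|^2$ and $\operatorname{Tr}\Sigma/n$ have the same uniform limits in probability, while the curves $F_\mu$ have different limits.*

*(b) If $\alpha=0$, the labels can be noiseless and the models can have the following property. With probability tending to one, for all $k\le Un$, the first has $F_\mu(J_k)\le Ce^{-ck/n}$ and the second has $F_\mu(J_k)\ge c$. The models and the constants $C,c>0$ do not depend on $U$.*

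**Proof Sketch.** Complete proofs are in Appendices B and C.

**Step 1.** In flow time, (2) reads $L=A+\kappa*(\eta L)$, with $A$ and $\kappa$ entire. It suffices to separate $A$ from $\kappa$.

**Step 2.** Unless the schedule is a single exponential, it has a breakpoint or a complex zero. There, $\eta$ has two different branches as a function of flow time. Subtracting the corresponding equations removes $A$ and leaves a convolution with $\kappa$.

**Step 3.** At accuracy $\varepsilon$, the unknowns are polynomials of degree $N=o(\log(1/\varepsilon))$. Continuation and deconvolution together cost only $C^N=\varepsilon^{-o(1)}$.

**Technical Novelty.** Equation (2) contains two unknown functions, and only one function is observed. The two branches supply the missing equation. The negative result has a different difficulty: $\rho_S$ and $\nu_S$ come from the same random matrix, so they cannot be prescribed freely. We construct realizable pairs by conformal mapping.

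### 3.3 Analysis

| Method | Information used | Guarantee |
|---|---|---|
| Fu et al. [1] | Gradient statistics and a bound on the population gradient | Upper bound |
| Paquette et al. [3] | Data set and population risk function | Test curve |
| Patil et al. [7] | Data set; full-batch descent | Consistency |
| Tan and Bellec [9] | Data set, iterates and batches; Gaussian design | Error $O_P(n^{-1/2})$ with finite noise variance |
| Theorem 3.5 | One scalar curve | Consistency |
| Theorem 3.6 | One scalar curve and $\hat m$ | Error $n^{-1/2+o(1)}$ |

The estimator of [9] also covers robust losses and penalties, which ours does not.

The run (1) has step size $O(1/n)$ and $O(n)$ steps, as in the small learning rate regime of [1]. However, $\operatorname{Tr}\Sigma$ can be of order $n$. The second-order effects of the updates, treated as a remainder in [1], then add up to the integral in (2). This integral is the source of our information about $\nu$.

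## 4 An Exact Example

For a small constant learning rate, both models in Theorem 3.7(b) have the limiting training curve

$$L(u)=\frac1{4\pi}\int_{-2}^2e^{-2\eta_0u(\lambda+145/72)}\sqrt{4-\lambda^2}\,d\lambda.$$

| Limit | Model 1 | Model 2 |
|---|---|---|
| $d/n$ | $48/65$ | $245/92$ |
| $\operatorname{Tr}\Sigma/n$ | $\frac43L$ | $\frac43L$ |
| $\Vert\nabla F_S\Vert^2$ | $\frac{43}{36}\eta_0L-L'/\eta_0$ | $\frac{43}{36}\eta_0L-L'/\eta_0$ |
| Test loss as $u\to\infty$ | Tends to zero | Bounded below |

Consequently $\mathcal C$, evaluated at fixed checkpoints as in the experiments of [1], has the same limit in both models. This does not contradict the bound of [1], whose prefactor depends on $\mu$.

## 5 Limitation

The results concern least squares, batch size one, sampling with replacement and a fixed number of epochs. Inverse-power schedules lie outside Definition 3.2. Analytic continuation can make the constants very large, and we have not tested the estimator numerically. The impossibility result concerns estimators that tolerate vanishing reading errors. It does not exclude using the microscopic fluctuations of an exactly recorded run.

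## 6 Conclusion

In high-dimensional least squares, a warm-up, a single drop in the learning rate or cosine annealing makes the training curve determine the test curve. With a constant or exponentially decaying rate, even the three curves behind the trajectory complexity leave it undetermined.

## A Proof of Proposition 3.3

In Appendices A and B, constants may depend on $B$, $\eta$ and $U$. Write $Z\prec b$ if, for every $\delta>0$, $\Pr(|Z|>n^\delta b)$ decays faster than every power of $n$. Write $Z\approx Z'$ if $Z-Z'\prec n^{-1/2}$. Union bounds and Lipschitz continuity make the estimates below uniform in their indices and parameters.

By Bernstein's inequality and a net argument, we can choose $D$ so that

$$\Big\|\frac1n\sum_iz_iz_i^\top\Big\|\le D,\qquad F_S(0)\ge1/D$$

outside an event of exponentially small probability. On this good event, $\theta_S\in\mathcal M$ and $\|x_i\|^2\le Dn$.

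**Step 1: the kernels.** Let $H=X^\top X/n$ and $G=(H+\zeta)^{-1}$ for $|\zeta|=4D$. Let $G_i$ omit sample $i$, keeping the normalization $1/n$. Put $s_i=x_i^\top G_ix_i/n$. Then $|s_i|\le1/3$ and

$$Gx_i=G_ix_i/(1+s_i). \tag{5}$$

The matrix $G-G_i$ has rank at most one and bounded norm. Assumption 3.1 therefore gives $s_i\approx\operatorname{Tr}(\Lambda G)/n$. By (5), the average of $s_i/(1+s_i)$ is

$$\hat a(\zeta)=\int\frac{\lambda}{\lambda+\zeta}\,d\nu_S,$$

which is the Laplace transform of $a$. Since $\hat R=\hat a/(1-\hat a)$, we obtain

$$x_i^\top Gx_i/n\approx\hat a,\qquad s_i\approx\operatorname{Tr}(\Lambda G)/n\approx\hat R. \tag{6}$$

Both transforms are analytic on $|\zeta|\ge4D$. They are inverted by $\frac1{2\pi i}\oint e^{\zeta t}(\cdot)\,d\zeta$, which also sends $G$ to $e^{-tH}$.

By (5) and Assumption 3.1, the numbers $x_i^\top G(\zeta)\Lambda G(\zeta')x_i/n$ are all $\approx$ a quantity independent of $i$. Hence they are $\approx$ their average, $\operatorname{Tr}(HG(\zeta)\Lambda G(\zeta'))/n$. Contour integration of this relation and of (6) gives, for bounded $t$,

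$$\frac1nx_i^\top e^{-tH}Me^{-tH}x_i\approx\kappa_M(t):=\begin{cases}-a'(2t),&M=H,\\ a''(2t),&M=H^2,\\ -R'(2t),&M=\Lambda.\end{cases} \tag{7}$$

It also gives $\|x_i\|^2/n\approx m_1$.

**Step 2: gradient flow.** Let $w(\zeta)=GX^\top\mathbf y/n$. Let $w_i$ and $w_{ij}$ omit the indicated samples. Set each vector to zero if the sum of $z_lz_l^\top/n$ over the samples it uses has norm above $D$. All these vectors then have norm at most $1/3$. On the good event,

$$\ell_i(\zeta):=y_i-x_i^\top w_i(\zeta)=(1+s_i)\,\zeta\,[(K+\zeta)^{-1}\mathbf y]_i. \tag{8}$$

Independence gives $\ell_i\prec1$. On the same event,

$$w_i-w_{ij}=G_ix_j(y_j-x_j^\top w_{ij})/n.$$

Thus $\mathbb E\|w_i-w_{ij}\|^2\le C/n$. Similarly, $\|w-w_i\|\prec n^{-1/2}$.

Put $\mathcal B(w,w')=\mathbb E_z(y-x^\top w)(y-x^\top w')$ and

$$T_i=\ell_i(\zeta)\ell_i(\zeta')-\mathcal B(w_i(\zeta),w_i(\zeta')).$$

Define $T_{ij}$ in the same way with $w_{ij}$ in place of $w_i$. Sub-Gaussianity gives $\mathbb E|T_i|^2\le C$ and $\mathbb E|T_i-T_{ij}|^2\le C/n$. Both $T_i$ and $T_{ij}$ have mean zero over $z_i$, and $T_{ij}$ does not involve $z_j$. Hence, for $i\ne j$,

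$$|\mathbb ET_i\overline{T_j}|=|\mathbb E(T_i-T_{ij})\overline{(T_j-T_{ji})}|\le C/n.$$

It follows that $\mathbb E|n^{-1}\sum_iT_i|\le Cn^{-1/2}$. By (6) and (8),

$$\frac12\mathcal B(w(\zeta),w(\zeta'))+\frac1{2n}\sum_iT_i\approx\zeta\zeta'\int\frac{1+\hat R(\zeta)}{\lambda+\zeta}\,\frac{1+\hat R(\zeta')}{\lambda+\zeta'}\,d\rho_S.$$

Gradient flow from zero is $\bar w_t=\frac1{2\pi i}\oint e^{\zeta t}w(\zeta)\,d\zeta/\zeta$. Integrate the last display in both variables, and apply Markov's inequality to the double integral of $|n^{-1}\sum_iT_i|$. With probability tending to one,

$$\sup_{t\le\tau(U)}\Big|F_\mu(\bar w_t)-\int\chi_t^2\,d\rho_S\Big|\le n^{-1/2+\delta}. \tag{9}$$

We also have, exactly, $F_S(\bar w_t)=A(t)$ and $\|\nabla F_S(\bar w_t)\|^2=-A'(t)$.

**Step 3: the residuals stay small.** Write $\eta_l=\eta(l/n)$, $e^k=XJ_k-\mathbf y$ and $\Phi_{k,l}(\lambda)=\prod_{j=l}^{k-1}(1-\eta_j\lambda/n)$. For $|\lambda|\le4D$,

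$$\Phi_{k,l}(\lambda)=e^{-(\tau(k/n)-\tau(l/n))\lambda}+O(1/n). \tag{10}$$

By (8) and contour integration, $Y:=\max_k\|\Phi_{k,0}(K)\mathbf y\|_\infty\prec1$. With $\mathbf 1_i$ denoting a coordinate vector,

$$e^k=-\Phi_{k,0}(K)\mathbf y+\sum_{l<k}W^l\big(e^l/n-e^l_{i_l}\mathbf 1_{i_l}\big),\qquad W^l=\eta_l\Phi_{k,l+1}(K)K.$$

Condition on a good $S$. Coordinate $j$ of the sum is a martingale with conditional variance sum at most $n^{-1}\sum_{l,i}(W^l_{ji})^2(e^l_i)^2$. Moreover, $\sum_i(W^l_{ji})^2\le C$. For $p\ge2$ and $E_k=\max_j\mathbb E[|e^k_j|^p\mid S]$, the Burkholder–Rosenthal and Jensen inequalities give

$$E_k\le C_pY^p+\frac{C_p}n\sum_{l<k}E_l.$$

Thus $E_k\le C_p'Y^p$ for every $p$, and $\|e^k\|_\infty\prec1$.

Each index is drawn $\prec1$ times. So $J_k=X^\top h/n$ with $\|h\|_\infty\prec1$, and therefore $\|J_k\|\prec1$. We may now stop all martingales when $\|e^l\|_\infty$ or $\|J_l\|$ first exceeds $n^\delta$. In particular, Azuma's inequality shows that the loss log has reading error $\prec n^{-1/2}$.

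**Step 4: summing the updates.** Let $\Psi$ be $F_S$, $\frac12\|\nabla F_S\|^2$ or $F_\mu$. Its Hessian $M$ is $H$, $H^2$ or $\Lambda$, respectively. Fix $k$. Let $\Psi_l(w)$ be the value of $\Psi$ after full-batch steps $l,\dots,k-1$ started from $w$. Then $\Psi_k=\Psi$, and (10) gives $\Psi_0(0)\approx\Psi(\bar w_{\tau(k/n)})$.

Put $\epsilon_l=\nabla F_S(J_l)-\nabla f(J_l,z_{i_l})$. Since $\Psi_{l+1}$ is quadratic,

$$\Psi_{l+1}(J_{l+1})-\Psi_l(J_l)=\frac{\eta_l}ng_l^\top\epsilon_l+\frac{\eta_l^2}{2n^2}\epsilon_l^\top M_l\epsilon_l.$$

Here $M_l=\Phi_{k,l+1}(H)M\Phi_{k,l+1}(H)$, and $g_l$ is determined before $i_l$ is drawn.

Before the stopping time, $\|g_l\|\le Cn^\delta$, $\|\epsilon_l\|\le Cn^{1/2+\delta}$ and $\|\Sigma(J_l)\|\le Cn^{2\delta}$. The increments are therefore at most $Cn^{2\delta-1/2}$, with conditional variances at most $Cn^{4\delta-2}$. By Freedman's inequality, their centered sum is $\prec n^{-1/2}$. Their conditional means are $\eta_l^2\operatorname{Tr}(M_l\Sigma(J_l))/(2n^2)$. Using (7) and (10), we get

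$$\Psi(J_k)\approx\Psi(\bar w_{\tau(k/n)})+\frac1n\sum_{l<k}\eta_l^2\,\kappa_M\big(\tau(k/n)-\tau(l/n)\big)F_S(J_l).$$

For $\Psi=F_S$, Gronwall's inequality gives $F_S(J_k)\approx L(k/n)$. For $\Psi=F_\mu$, (9) then gives (3). For the gradient norm, compare the display with the derivative of (2). Finally,

$$\frac1n\operatorname{Tr}\Sigma(J_k)=\frac1{n^2}\sum_i\|x_i\|^2(e_i^k)^2-\frac1n\|\nabla F_S(J_k)\|^2\approx2m_1L(k/n).\qquad\blacksquare$$

## B Identification and Stability

For a polynomial $p$ of degree at most $N$, where $N\ge1$, let $\|p\|$ be its largest coefficient in absolute value. We use a classical consequence of Bernstein's polynomial growth lemma. On an interval of fixed length inside a fixed bounded set, $\sup|p|$ lies between $C^{-N}\|p\|$ and $C^N\|p\|$.

### B.1 Deconvolution of polynomials

**Lemma B.1.** *Suppose that, on $[0,h]$,*

$$\Big|g(t)-\sum_{j\le j_0}g_jt^{j/r}\Big|\le C_0t^{(j_0+1)/r},\qquad c_0\le\max_{j\le j_0}|g_j|\le C_0.$$

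*Then every polynomial $p$ of degree at most $N$ satisfies $\sup_{[0,h]}|p*g|\ge C^{-N}\|p\|$. The constant $C$ depends only on $h,r,j_0,c_0,C_0$.*

*Proof.* Extend $g$ by zero. The remainder bound then holds for all $t>0$, with a larger constant. Let $Z=MN$, with $M$ a large constant to be chosen. For $\zeta\in[Z,2Z]$, the Laplace transform satisfies

$$\zeta\hat g(\zeta)=\sum_{j\le j_0}g_j\Gamma(1+j/r)\zeta^{-j/r}+O(Z^{-(j_0+1)/r}).$$

The sum is a polynomial of bounded degree in $(Z/\zeta)^{1/r}$, with a coefficient of size at least $cZ^{-j_0/r}$. By Markov's inequality for polynomial derivatives, it stays above half its maximum modulus on an interval of fixed length. So, for large $M$, we have $|\zeta\hat g(\zeta)|\ge cZ^{-j_0/r}$ whenever $Z/\zeta$ lies in some interval $I\subset[1/2,1]$. The length of $I$ is independent of $M$ and $N$.

Next, $\zeta\hat p(\zeta)=\sum_jj!\,p_jZ^{-j}(Z/\zeta)^j$. For $j\le N$,

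$$j!Z^{-j}\ge N!Z^{-N}\ge(eM)^{-N}.$$

Hence $|\zeta\hat p(\zeta)|\ge(CM)^{-N}\|p\|$ at some point with $Z/\zeta\in I$. At that point,

$$|\hat p(\zeta)\hat g(\zeta)|\ge(CM)^{-CN}\|p\|.$$

On the other hand, $|p*g(t)|\le C\|p\|(1+t)^N\le C\|p\|e^{Nt}$. Therefore

$$|\hat p(\zeta)\hat g(\zeta)|\le h\sup_{[0,h]}|p*g|+C\|p\|e^{-(M-1)Nh}.$$

Choose $M$ so that the last term is at most half the lower bound for every $N\ge1$. ∎

### B.2 Separating the two unknown functions

We write $\Delta$ for the difference between quantities belonging to two pairs in $\mathcal M$.

**Lemma B.2.** *Suppose the schedule is not a single exponential. If $\|\Delta L\|_\infty\le\varepsilon$, then*

$$\sup_{[0,\tau(U)]}\big(|\Delta A|+|\Delta\kappa|\big)\le\varepsilon^{1-o(1)}$$

*as $\varepsilon\to0$, uniformly over the two pairs.*

*Proof.* **Continuation.** On each piece, $\eta$ and $\tau$ extend to entire functions. So does $L$, by Picard iteration of (2) along segments from the start of that piece. These extensions are locally bounded uniformly in $\theta$, and depend continuously on $\theta$. Also $L>0$ on $[0,U]$, since $A>0$ and $\kappa\ge0$. Below, $L$ belongs to the first pair.

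**Truncation.** As in stable extrapolation [13], we choose a degree according to the noise level. Let $N$ be the least integer with $N!\ge\varepsilon^{-2}$. Then $C^N=\varepsilon^{-o(1)}$ for every fixed $C$. The degree-$N$ Taylor polynomials $q$ of $\Delta A$ and $p$ of $\Delta\kappa$ have errors at most $C^N/N!\le\varepsilon$ on $[0,\tau(U)]$, for small $\varepsilon$. Subtracting the two copies of (2) shows that

$$E(u):=q(\tau(u))+\int_0^up(\tau(u)-\tau(v))\,\eta(v)^2L(v)\,dv$$

satisfies $|E|\le C\varepsilon$ on $[0,U]$. Thus $\|q\|\le C^N(\|p\|+\varepsilon)$, and it suffices to prove $\|p\|\le C^N\varepsilon$. We may assume $\|p\|\ge\varepsilon$.

The extension of $E$ from any piece is at most $C^N\|p\|$ on any fixed disc. Apply the two-constants theorem to a larger disc slit along that piece. For a fixed $\vartheta>0$, it gives

$$|E|\le C^N\varepsilon^\vartheta\|p\|^{1-\vartheta} \tag{11}$$

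on the smaller disc.

**Two branches.** We construct a point $u_*$, two extensions marked $\pm$, and distinct analytic germs $\phi_\pm$ such that

$$\phi_\pm(0)=u_*,\qquad\tau_\pm(\phi_\pm(\xi))=\tau(u_*)+\xi^r. \tag{12}$$

Suppose first that two adjacent pieces have different extensions. Let $u_*$ be their common endpoint. Write $\tau_\pm-\tau(u_*)=\psi_\pm^{r_\pm}$, with $\psi_\pm$ locally invertible. Take $r=r_+r_-$ and $\phi_\pm(\xi)=\psi_\pm^{-1}(\xi^{r/r_\pm})$. Equal germs would force $\tau_+=\tau_-$, so these germs are distinct.

Otherwise, $\eta$ is one entire function of exponential type. It is not an exponential, so Hadamard's factorization theorem gives a complex zero $u_*$. Write $\tau-\tau(u_*)=\psi^r$, where $r\ge2$. Use the same extension for both signs, with $\phi_+(\xi)=\psi^{-1}(\xi)$ and $\phi_-(\xi)=\psi^{-1}(e^{2\pi i/r}\xi)$.

For small $t\ge0$, put $u_\pm(t)=\phi_\pm(t^{1/r})$ and

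$$g(t)=(\eta_+L_+)(u_+(t))-(\eta_-L_-)(u_-(t)).$$

Split the integrals defining $E$ and $L$ at $u_*$. By (12), the terms outside the integrals and the integrals up to $u_*$ agree on the two branches. In the remaining integrals, change variables using $\eta_\pm\,du_\pm=dt$. This gives

$$E_+(u_+(t))-E_-(u_-(t))=p*g(t),\qquad L_+(u_+(t))-L_-(u_-(t))=\kappa*g(t). \tag{13}$$

**The function $g$ is nonzero.** If $g\equiv0$, then (13) gives $L_+\circ\phi_+=L_-\circ\phi_-$. This common function is not identically zero, so $\eta_+\circ\phi_+=\eta_-\circ\phi_-$. Differentiating (12) then gives $\phi_+'=\phi_-'$, a contradiction.

The function $g$ is a power series in $t^{1/r}$, uniformly bounded on a disc that does not depend on $\theta$. Its coefficients are continuous in $\theta$ and never all vanish. By compactness of $\mathcal M$, the hypotheses of Lemma B.1 hold with constants independent of $\theta$. Combining that lemma with (11) and (13),

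$$C^{-N}\|p\|\le C^N\varepsilon^\vartheta\|p\|^{1-\vartheta}.$$

Hence $\|p\|\le C^{2N/\vartheta}\varepsilon$. ∎

**Lemma B.3.** *If the schedule is not $\eta_0e^{-\alpha u}$ with $\alpha\ge0$, then $\theta\mapsto L_\theta$ is injective on $\mathcal M$.*

*Proof.* The functions $A$ and $\kappa$ determine $\rho$ and $\lambda^2\nu$. They therefore determine $\theta$, because $\nu$ has mass one. By Lemma B.2, it remains to treat $\eta=\eta_0e^{\beta u}$ with $\beta>0$.

In flow time, $L=A+\kappa*g$ with $g=(\eta_0+\beta t)L$. If two pairs give the same curve, analyticity yields $\Delta A+\Delta\kappa*g=0$ for all $t\ge0$. Suppose that $\Delta\kappa\not\equiv0$, and let $j$ be its order of vanishing at zero. Differentiating $j+1$ times gives

$$\Delta\kappa^{(j)}(0)\,g=-\Delta A^{(j+1)}-\Delta\kappa^{(j+1)}*g.$$

These derivatives are bounded on $[0,\infty)$. Gronwall's inequality gives $0<L(t)\le Ce^{Ct}$.

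One of the two kernels, say $\kappa$, is nonzero. For $t_0>0$, the function $L_0(t)=L(t_0+t)$ satisfies $L_0\ge\beta t_0\,\kappa*L_0$. Take Laplace transforms at a fixed $\zeta>C$. We obtain $1\ge\beta t_0\hat\kappa(\zeta)$ for every $t_0$, which is impossible. Thus $\Delta\kappa=0$, and then $\Delta A=0$. ∎

### B.3 Sufficiency in Theorem 3.5, and Theorem 3.6

The kernel of $V_\theta$ has uniformly bounded variation in $v$. Integration by parts gives $\|V_\theta h\|_\infty\le C\|h\|_*$. By Gronwall's inequality, $(I-V_\theta)^{-1}$ is uniformly bounded in the supremum norm. Hence

$$c\|h\|_*\le\|(I-V_\theta)h\|_*\le C\|h\|_*.$$

The residual in (4) is $(I-V_\theta)(\hat L-L_\theta)$. Comparing $\hat\theta$ with $\theta_S$ gives

$$\|\Delta L\|_*+|\Delta m_1|\le C\big(\|\hat L-L_{\theta_S}\|_*+|\hat m-m_1(\theta_S)|\big). \tag{14}$$

If $\hat m$ is not used, (14) holds without the terms containing $m_1$.

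For Theorem 3.5, Proposition 3.3 gives $\|\Delta L\|_*\to0$ in probability. By Lemma B.3 and compactness, $\theta\mapsto L_\theta$ has a uniformly continuous inverse on its image. Since $P_\theta$ is continuous in $\theta$, we get $\|\Delta P\|_\infty\to0$. Proposition 3.3 now proves sufficiency.

For Theorem 3.6, Appendix A shows that the right side of (14) is $\prec n^{-1/2}$. On each piece, every derivative of $L_\theta$ is bounded uniformly in $\theta$. The Landau–Kolmogorov inequality, applied to $\int_0^u\Delta L$, gives

$$\|\Delta L\|_\infty\le C_j\|\Delta L\|_*^{1-1/j}\qquad(j\ge2).$$

By Lemma B.2, both $\Delta A$ and $\Delta\kappa$ are then $\prec n^{-1/2}$ on $[0,\tau(U)]$. Finally,

$$a(t)=m_1-\int_0^t\kappa(s/2)\,ds,\qquad R'=a'+m_1R+a'*R,$$

$$\int\chi_t^2\,d\rho=A(t)+2\int_0^tR(t-s)A(\tfrac{t+s}2)\,ds+\int_0^t\!\!\int_0^tR(t-s)R(t-s')A(\tfrac{s+s'}2)\,ds\,ds'.$$

These identities and Gronwall's inequality show that $P$ is Lipschitz in $(A,\kappa,m_1)$. Thus $\|\Delta P\|_\infty\prec n^{-1/2}$, and Proposition 3.3 completes the proof. ∎

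## C Proof of Theorem 3.7

For $\gamma\le1$, replace $x$ by $\sqrt\gamma\,x$ and $\eta$ by $\eta/\gamma$. Both losses are unchanged, and both gradient statistics are multiplied by $\gamma$. It therefore suffices to treat small $\eta_0$.

### C.1 Realizable spectral pairs

In this appendix, $z$ is a complex variable and $G_\sigma(z)=\int(z-\lambda)^{-1}d\sigma$.

We use the Marchenko–Pastur theorem in the following form [14, 15]. Let $x\sim N(0,\Lambda)$, where $\Lambda=\operatorname{diag}(\lambda_j)$ has its spectrum in a fixed compact subset of $(0,\infty)$. Suppose $n^{-1}\sum_j\delta_{\lambda_j}$ converges to a finite nonzero measure $\Pi$. For large negative $z$, let $\omega\sim z$ solve

$$z=\omega+\int\frac{\lambda\omega}{\omega-\lambda}\,d\Pi. \tag{15}$$

Then, in probability, $G_{\nu_S}(z)\to1/\omega$. For deterministic $w$ of bounded norm,

$$w^\top H(z-H)^{-1}w-w^\top\Lambda(\omega-\Lambda)^{-1}w\to0.$$

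Let $\beta$ be a probability measure supported on zero and a compact subset of $(0,\infty)$. Choose $\Lambda$ and $w^*$ so that $\sum_j\lambda_j(w_j^*)^2\delta_{\lambda_j}$ converges to $\beta|_{(0,\infty)}$ and has the same mass. This uses only $o(n)$ coordinates, so it does not affect $\Pi$. Let $y$ be $x^\top w^*$ plus independent Gaussian noise of variance $\beta(\{0\})$. Then $\theta_S$ converges in probability to the pair given by

$$G_\nu(z)=1/\omega,\qquad 2G_\rho(z)=G_\beta(\omega). \tag{16}$$

### C.2 A construction with a prescribed training curve

Fix $s>0$ and $b>2\sqrt s$. The map $\omega(\xi)=\xi+s/\xi+b$ sends $\{|\xi|>\sqrt s\}$ conformally onto the complement of $I=[b-2\sqrt s,b+2\sqrt s]$.

Call a real rational function $\Phi(\xi)$ *positive* if it vanishes at infinity and satisfies two conditions:

- It has no pole on $|\xi|=\sqrt s$, and $-\operatorname{Im}\Phi/\operatorname{Im}\xi$ has a positive lower bound there.
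- Its poles outside that circle are simple and real, have positive residues, and satisfy $\omega\ge0$.

By Cauchy's formula, such a function equals $G_\sigma(\omega)$ for a positive measure $\sigma$. This measure has a density on $I$ and one atom for each exterior pole.

Choose a real rational function $\zeta(\xi)=\xi+O(1)$ with no zeros or finite poles in $|\xi|\ge\sqrt s$. Put $z=\zeta+1/\zeta+b'$, where $b'\ge2$. Require that $z$ vanish at the exterior zero of $\omega$. With $m=\lim_{\xi\to\infty}(z-\omega)$, define

$$\Phi_1=z-\omega-m,\qquad Q=\frac{z^2}\omega-z-m,\qquad\Phi_2=\frac1\zeta+Q\Big(\frac{\eta_0}{2\zeta}+\frac{\alpha}{4(\zeta^2-1)}\Big).$$

Neither $\Phi_1$ nor $Q$ has a pole in $|\xi|\ge\sqrt s$.

**Lemma C.1.** *Suppose $\Phi_1=G_\sigma(\omega)$ and $\Phi_2=G_\beta(\omega)$ are positive. Then there is a sequence of Gaussian models whose limiting training curve, in flow time, is*

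$$L(t)=\frac1{4\pi}\int_{-2}^2e^{-2t(\lambda+b')}\sqrt{4-\lambda^2}\,d\lambda. \tag{17}$$

*Writing $|\sigma|$ for total mass, these models satisfy*

$$m_1=m,\quad m_2=m^2+|\sigma|,\quad m_3=m^3+3m|\sigma|+\int\lambda\,d\sigma,\quad\frac dn\to1-\frac{dz}{d\omega}\Big|_{\omega=0}.$$

*Proof.* Take $d\Pi=\lambda^{-2}d\sigma$. Evaluating $z=\omega+m+G_\sigma(\omega)$ at $\omega=0$ gives $m=\int\lambda\,d\Pi$. This identity for $z$ is therefore (15). Differentiation at zero gives the limit of $d/n$, and expansion of $G_\nu=1/\omega$ at infinity gives the moments.

Let $\mathcal Th(z)=-2\int_0^\infty e^{2zt}h(t)\,dt$ for large negative $z$. By (16), $\mathcal T\kappa=Q$ and $2\mathcal TA=\Phi_2$. Since $\eta=\eta_0-\alpha t$ in flow time, (2) transforms into

$$\mathcal TA=\mathcal TL+\frac Q2\Big(\eta_0\mathcal TL-\frac\alpha2(\mathcal TL)'\Big).$$

The function (17) has $2\mathcal TL=1/\zeta$, and $\frac{d}{dz}(1/\zeta)=-1/(\zeta^2-1)$. So it satisfies the transformed equation. The solution of (2) is unique. ∎

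By Proposition 3.3, two such models with equal $b'$, $m$ and $|\sigma|$ have the same three limiting training statistics.

### C.3 Proof of part (a)

Choose $v\in(0,1)$ and $s=1-v$ with $\alpha v<4s$. Set

$$b=1+s,\qquad b'=2,\qquad\zeta=\xi+\varepsilon(\xi+1)/\xi^3.$$

Both $\omega$ and $z$ vanish at $\xi=-1$. We have $m=v$ and $\Phi_1=v/\xi+\varepsilon/\xi^2+O(\xi^{-3})$ at infinity.

At $\varepsilon=\eta_0=0$, direct calculation gives

$$\Phi_1=\frac v\xi,\qquad Q=v\,\frac{(1+v)\xi+1}{\xi(\xi+s)},$$

$$\Phi_2=\frac{1-\alpha v/(4s)}\xi+\frac\alpha4\left[\frac{v^2}{s(1+s)(\xi+s)}+\frac v{2(\xi+1)}+\frac{v(2+v)}{2(1+s)(\xi-1)}\right].$$

All residues are nonnegative, and those at zero are positive. So both functions are positive.

Positivity on the circle persists for small $\varepsilon$ and $\eta_0$. If $\alpha>0$, the exterior poles of $\Phi_2$ remain at $-1$ and at one real point near $1$. They are simple, have positive residues and satisfy $\omega\ge0$. If $\alpha=0$, there are no exterior poles. Lemma C.1 therefore applies, with $|\sigma|=v$, $d/n\to1$ and $\|\Lambda\|\le4$.

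Compare a small $\varepsilon\ne0$ with $\varepsilon=0$. The three training statistics agree, while $\Delta m_3=\varepsilon$. It remains to show that the test curves differ.

Work in flow time and put $g=(\eta_0-\alpha t)L=\eta_0/2+O(t)$. Then

$$\Delta\kappa=-2\varepsilon t+O(t^2),\qquad\Delta R=\tfrac12\varepsilon t^2+O(t^3),\qquad\Delta(a*R)=\tfrac13v\varepsilon t^3+O(t^4).$$

Also $\Delta A=-\Delta\kappa*g=\frac12\varepsilon\eta_0t^2+O(t^3)$. Thus the two measures $\rho$ have mass $1/2$ and equal first moments, and their second moments differ by $\varepsilon\eta_0/4$. From (2) and (3),

$$P-L=\int(\chi_t^2-e^{-2t\lambda})\,d\rho-\int_0^t(a*R)'(2t-2t')\,g(t')\,dt'.$$

Through order $t^3$, the only term of $\chi_t^2-e^{-2t\lambda}$ of degree at least two in $\lambda$ is $\frac73v\lambda^2t^3$. The changes in $\chi$, in $\rho$ and in the last integral contribute, respectively, the three terms in

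$$\Delta P=\varepsilon t^3\Big(\frac16+\frac7{12}v\eta_0-\frac23v\eta_0\Big)+O(t^4)=\frac{\varepsilon(2-v\eta_0)}{12}t^3+O(t^4).$$

This is nonzero for small $t>0$, which proves (a).

The common curve $L$ is a reading with vanishing error for both models, and no estimator applied to it can converge to both test curves. This also proves necessity in Theorem 3.5. ∎

### C.4 Proof of part (b)

Let $\alpha=0$ and take

$$s=\tfrac14,\qquad b'=\tfrac{145}{72},\qquad b=\tfrac{97}{72}+r,\qquad\zeta=\xi+r,\qquad r\in\{0,-\tfrac{34}{99}\}.$$

In both cases $b>1=2\sqrt s$ and $|r|<1/2$. The exterior zeros of $\omega$ are $-9/8$ and $-6/11$, respectively. There $\zeta$ equals $-9/8$ and $-8/9$, so $z=0$ as required. Moreover,

$$m=\frac23,\qquad\Phi_1=\frac1{\xi+r}-\frac1{4\xi},\qquad|\sigma|=\frac34.$$

On $|\xi|=1/2$, we have $-\operatorname{Im}\Phi_1/\operatorname{Im}\xi=|\xi+r|^{-2}-1>0$. The function $\Phi_2$ equals $1/(\xi+r)$ at $\eta_0=0$, so it is positive for small $\eta_0$. It has no exterior poles, so the labels are noiseless.

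Lemma C.1 gives two models with the same three training statistics and with $\|\Lambda\|\le4$. Their ratios $d/n$ tend to $48/65$ and $245/92$. By (17), $L(t)\le\frac12e^{-t/36}$.

We finish with the standard singular value bounds for rectangular Gaussian matrices. In the first model, $\lim d/n<1$, so $H\succeq c\Lambda$ with probability tending to one. Since the labels are noiseless, $F_\mu\le F_S/c$. This gives the exponential decay.

In the second model, $\lim d/n>1$. Let $\Theta$ be the orthogonal projection onto $(w^*)^\perp$. The spectrum of $\Lambda$ is bounded away from zero. Hence, with probability tending to one,

$$\|\Theta X^\top h\|\ge c\sqrt n\,\|h\|,\qquad\|X^\top h\|\le C\sqrt n\,\|h\|\qquad\text{for all }h\in\mathbb R^n.$$

The angle between $w^*$ and the row span of $X$ is therefore bounded below. Every iterate lies in that span, and $\|w^*\|\ge1/2$. Thus $F_\mu(J_k)\ge c$ for every $k$. ∎
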